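# The computational price of an unknown noise covariance in sparse factor regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for large multi-response regressions are expected to be accurate, fast, and usable without knowledge of the noise covariance. We show that for a row-sparse, low-rank coefficient matrix any two of these goals can be compatible while all three are not. Assuming the hypergraphic planted clique conjecture, we determine the best polynomial-time prediction error, up to subpolynomial factors, as a function of how accurately the covariance is known. Unknown variances cost at most a logarithm. Unknown correlations cost nothing statistically, but they can cost polynomial-time estimators a factor $n^{1/4-o(1)}$, even when the covariance has condition number at most two. The separation persists under the standard Gaussian design. To prove this, we give a reduction that reverses the sign of a sparse covariance spike by passing to the null space of the data.

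## 1 Introduction

Many studies in genomics and economics relate a large panel of outcomes to an even larger collection of predictors. A common model lets the predictors act through a few latent factors built from a small number of variables. The outcomes usually also share disturbances that the predictors do not explain, and the covariance of these disturbances is rarely known.

Two kinds of estimators are available. Penalized least squares over supports and ranks is nearly minimax but requires a combinatorial search (Bunea et al., 2012). Spectral methods first extract factors from the responses and then run sparse regressions (Ma et al., 2020; Zheng et al., 2020). The method SESS of Zheng et al. was designed to be scalable and free of noise-dependent tuning under a general covariance. It followed tuning-free methods for one response (Belloni et al., 2011; Sun and Zhang, 2012) and for responses with unequal variances (Liu et al., 2015). With $n$ observations, $q$ responses and one strong factor involving $s$ of $p$ predictors, its squared error bound for the fitted layer has order $n+q$. The optimal order is $q+s\log(p/s)$, and Zheng et al. interpret the difference as a trade of accuracy for speed.

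This raises a question that, to our knowledge, has not been studied. Is some such loss unavoidable, and if so, is it caused by the demand for speed or by ignorance of the covariance?

We show that it can be caused by the two together when neither causes it alone. Take rank one, $s=n^{3/4}$, $q=n^{1/2}$, $p=n^4$, a standard Gaussian design, and noise eigenvalues in $[1/2,1]$. The optimal squared error per observation has order $n^{-1/4}\log n$. It is attainable without knowing the covariance, and it is attainable in polynomial time when the covariance is known. Under the planted clique hypothesis stated below, no polynomial-time estimator that lacks this knowledge can guarantee error $n^{-\epsilon}$ for any $\epsilon>0$.

The paper makes three contributions. First, we prove matching upper and lower bounds for every rank and every degree of uncertainty about the covariance. Second, we show that the price comes from unknown correlations together with weak factors: it disappears for diagonal covariances and for strong factors. Third, we give a reduction from positively to negatively spiked samples, which carries the lower bound over to the standard Gaussian design.

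The closest lower bound is that of Gao et al. (2017) for sparse canonical correlation analysis, which builds on Berthet and Rigollet (2013). It has $q\ge 2n$, a range in which the price studied here vanishes. Davis et al. (2021) conjecture, with supporting evidence, a similar cost of an unknown and ill-conditioned covariance in clustering. Shah et al. (2019) and Pananjady and Samworth (2022) prove computational barriers to other forms of adaptation.

Section 2 describes the model and an estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

## 2 Sparse factor regression with a covariance pilot

### 2.1 Model setting

We observe $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ and
$$Y=XC^*+E\in\mathbb R^{n\times q},$$
where, given $X$, the rows of $E$ are independent $N(0,\Sigma)$ vectors. The matrix $C^*$ belongs to the set $\Theta(s,r)$ of matrices with at most $s$ nonzero rows and rank at most $r$, where $1\le r\le\min(s,q)$. We choose units so that $\Sigma\preceq I$. No eigengap or minimum signal strength is assumed.

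Write $M=XC^*$ and $L=\log p$. Let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$, and let $P_S^\perp=I-P_S$. Our rates involve
$$R=r(q+s)+sL,\qquad \Psi_\eta=\min\{s\sqrt q,\ r\sqrt{nq}+rn\eta\}.$$

An *estimator* is a randomized algorithm that returns any $n\times q$ matrix $\widehat M$. It may know $s$, $r$ and the model class. It *attains* a rate over a class if $\|\widehat M-M\|_F^2$ is at most that rate with probability tending to one, uniformly over the class. Running time refers to the real-number model with Gaussian sampling (cf. Gao et al., 2017, Remark 5.1), in which we also allow spectral decompositions.

### 2.2 Estimation by block exchange

The estimator uses $s$, $r$, a model size $m$, and a symmetric pilot $\Sigma_0$ for $\Sigma$. When nothing is known about $\Sigma$ we take $\Sigma_0=0$, and no input then depends on the noise. For $j\notin S$ put $a_{j|S}=P_S^\perp x_j/\|P_S^\perp x_j\|_2$.

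**Algorithm 1.**

*Subroutine* $\mathrm{Ex}(Z)$. Start from $S=\{1,\dots,m\}$, repeat the following two steps $\lceil m\log m\rceil$ times, and return $S$.

- Add to $S$ the $s$ indices $j\notin S$ with the largest $\|Z^Ta_{j|S}\|_2$. Call the result $U$.
- Delete from $U$ the $s$ indices with the smallest $\|Z^Ta_{j|U\setminus\{j\}}\|_2$. The result is the new $S$.

*Main procedure.*

1. Set $S_1=\mathrm{Ex}(Y)$.
2. Set $S_2=\mathrm{Ex}(YV_0)$, where $V_0$ holds the top $r$ eigenvectors of $Y^TY-n\Sigma_0$.
3. For $i=1,2$, set $S_{i+2}=\mathrm{Ex}(YV_i)$, where $V_i$ holds the top $r$ right singular vectors of $P_{S_i}Y$.
4. Fit least squares with rank at most $r$ on each of $S_1,\dots,S_4$. Return the fit $\widehat M=X\widehat C$ with the smallest residual sum of squares.

The subroutine is a variant of subspace pursuit (Dai and Milenkovic, 2009), with an enlarged support as in Jain et al. (2014). With $\Sigma_0=0$, Step 2 extracts the same factors as SESS. Step 3 follows the second projection of Ma et al. (2020).

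## 3 Theoretical properties

We use the following conditions.

**Condition 1.** For some $\kappa\ge1$ and $\phi>0$, with $m=\lceil18\kappa^4s\rceil\le p-2s$, every vector $z$ with at most $m+2s$ nonzero entries satisfies $\phi\|z\|_2^2\le\|Xz\|_2^2\le\kappa\phi\|z\|_2^2$.

**Condition 2.** The numbers $p,q,s,r$ are integer parts of fixed powers of $n$, with $s=o(n)$ and $p\ge n^2$. Either $\eta=0$, or $2\eta$ is a fixed nonpositive power of $n$.

**Condition 3.** Fix any integer $j\ge2$ and any $\gamma\in(0,1/2)$. No randomized polynomial-time test distinguishes, with errors tending to zero, a uniformly random $j$-uniform hypergraph on $N$ vertices from one with a clique planted on $\lfloor N^{1/2-\gamma}\rfloor$ random vertices.

Condition 1 is a sparse Riesz condition. Under Condition 2, a standard Gaussian design satisfies it with $\kappa=2$ with probability tending to one. Condition 3 is the hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020). It is unproved, and only the computational lower bounds depend on it.

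**Theorem 1 (Upper bound).** *Under Condition 1 there is a constant $K$, depending only on $\kappa$, such that the following holds with probability at least $1-Kp^{-2}$, simultaneously for all symmetric $\Sigma_0$. With $\eta_0=\min_{z\in\mathbb R}\|\Sigma-\Sigma_0-zI\|_2$,*
$$\|\widehat M-M\|_F^2\le K\mathcal B,\qquad \mathcal B=R+\min\{s\sqrt{qL},\ r\sqrt{nq}+rn\eta_0\}.$$
*If the $r$th singular value of $M$ satisfies $\sigma_r^2(M)\ge K\mathcal B$, the bound improves to $KR$. Exhaustive search over all supports of size $m$ in Step 4 gives $KR$ without this assumption.*

Zheng et al. (2020) assume that $\sigma_r^2(M)$ is at least of order $nq$. For such factors Theorem 1 removes their term $n$ as soon as $nq/(R+rn)$ is large. Without a signal strength assumption, the next result shows that the term $rn\eta_0$ is necessary.

Let $\mathcal P(\eta)$ be the class in which $X$ satisfies Condition 1 with $\kappa=2$, $C^*\in\Theta(s,r)$, and $(1-\eta)I\preceq\Sigma\preceq I$.

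**Theorem 2 (Computational lower bound).** *Under Conditions 2 and 3, for every $\epsilon>0$, no polynomial-time estimator attains $n^{-\epsilon}(R+\Psi_\eta)$ over $\mathcal P(\eta)$.*

The reason is that a weak factor raises the variance of the responses in one direction, and an unknown $\Sigma$ can be smaller in that direction by exactly the same amount. The responses alone are then pure white noise, so the factor can be found only through the predictors.

The hard instances in Theorem 2 have a Gaussian design whose covariance has a small positive spike. To cancel it, we need samples with a negative spike in the same unknown direction. Cancelling two spikes is an idea of Brennan and Bresler (2020). They obtain the negative spike by inverting a Wishart matrix, which requires the sample size to exceed the cube of its dimension. Here the dimension exceeds the sample size, and we use a different construction.

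**Proposition 1 (Reversing a spike).** *There are absolute constants $\beta_0,c,K>0$ with the following property. Let $d\ge16n$, $p\ge dn^2$ and $0<\beta\le\beta_0$. Let $Z$ have $d-n$ independent $N(0,I_d+\beta uu^T)$ rows, where $u$ is a unit vector with support $\mathcal I$ of size $k$. A randomized polynomial-time map, not depending on $u$, draws an injection $\pi:\{1,\dots,d\}\to\{1,\dots,p\}$ and turns $Z$ into an $n\times p$ matrix $X^-$. Given the restriction of $\pi$ to $\mathcal I$, the law of $X^-$ is within total variation distance*
$$K\big(\beta+\beta n\sqrt k/d+de^{-cn}\big)$$
*of that of $n$ independent $N(0,I_p-(1-\tau^2)\bar u\bar u^T)$ rows. Here $\bar u$ is $u$ embedded by $\pi$, and $\tau^2=d/\{d+\beta(d-n)\}$.*

**Theorem 3 (Standard Gaussian design).** *Assume Conditions 2 and 3, with $r=1$, $p\ge n^4$ and $s\ge\min(q,n^{2/3})$. Let $X$ have independent $N(0,1)$ entries, with probabilities taken over $X$ as well. For every $\epsilon>0$, no polynomial-time estimator attains $n^{-\epsilon}(R+\Psi_\eta)$ over $C^*\in\Theta(s,1)$ and $(1-\eta)I\preceq\Sigma\preceq I$.*

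In Theorem 3 the law of the design is completely known, so the only nuisance parameter is $\Sigma$. Our results combine as follows.

**Corollary 1 (The price of an unknown covariance).** *Assume Conditions 2 and 3, and consider $\mathcal P(1/2)$ or the setting of Theorem 3 with $\eta=1/2$. Each rate below is attained up to a factor $O(L)$. None can be improved by a factor $n^{-\epsilon}$ with $\epsilon>0$.*

| Noise covariance | Unrestricted time | Polynomial time |
|---|---|---|
| known | $R$ | $R+\min\{s\sqrt q,\ r\sqrt{nq}\}$ |
| unknown, diagonal | $R$ | $R+\min\{s\sqrt q,\ r\sqrt{nq}\}$ |
| unknown | $R$ | $R+\min\{s\sqrt q,\ rn\}$ |

Write $\ll$ for "smaller by a positive power of $n$". The last polynomial-time rate is polynomially worse than the other two exactly when
$$r\sqrt n\ll s\qquad\text{and}\qquad r^2\ll q\ll n.$$
If also $q\le s^2/n$, the other five entries all have order $R$. In that range any two of optimality, polynomial time and ignorance of $\Sigma$ are compatible, but the three together are not.

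The ratio of the polynomial-time rates is at most $1+\min(\sqrt q/r,\sqrt{n/q})\le1+n^{1/4}$. The example in the introduction therefore has the largest possible exponent.

## 4 Discussion

Information about the noise can be statistically redundant and still be computationally useful. For instance, $n$ extra observations of pure noise give a pilot for which Theorem 1 recovers the known-covariance rate up to logarithms, although their distribution does not involve $C^*$.

The results are theoretical and concern Gaussian noise. The lower bounds are conditional and do not identify logarithmic factors. We have not extended Theorem 3 to polynomially growing rank or to $s<\min(q,n^{2/3})$. In those cases the lower bound is proved only over the designs of Theorem 2.

## References

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

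Berthet, Q. and Rigollet, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA. arXiv:1902.07380.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. arXiv:1806.07508.

Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33.

Dai, W. and Milenkovic, O. (2009). Subspace pursuit for compressive sensing signal reconstruction. *IEEE Trans. Inform. Theory* 55.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

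Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Liu, H., Wang, L. and Zhao, T. (2015). Calibrated multivariate regression with application to neural semantic basis discovery. *J. Mach. Learn. Res.* 16.

Luo, Y. and Zhang, A. (2020). Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

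Needell, D. and Tropp, J. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* 26.

Pananjady, A. and Samworth, R. (2022). Isotonic regression with unknown permutations. *Ann. Statist.* 50.

Shah, N., Balakrishnan, S. and Wainwright, M. (2019). Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inform. Theory* 65.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

Zheng, Z., Li, Y., Wu, J. and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.

## Supplementary Material

The letters $G,G'$ denote matrices of independent $N(0,1)$ entries. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and, in the lower bounds, on the fixed exponents. We use three standard facts.

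- **(F1)** If $G$ is $i\times j$, then $\mathbb E\|G\|_2\le\sqrt i+\sqrt j$. With probability at least $1-2e^{-x^2/2}$, all unit vectors $z$ satisfy $|\|Gz\|_2-\sqrt i|\le\sqrt j+x$. A 1-Lipschitz function of $G$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For $w_i\ge0$ and independent standard normal $g_i$, we have $|\sum w_i(g_i^2-1)|\le2\|w\|_2\sqrt x+2\|w\|_\infty x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
- **(F3)** By Pinsker's inequality, the total variation distance between $N(0,I)$ and $N(0,I+D)$ is $O(\|D\|_F)$.

### Proof of Theorem 1

Put $e(S)=\|P_S^\perp M\|_F^2$. The subroutine is analyzed in Lemma 1 at the end.

*Step 1. Reducing to a bound on $e(S_i)$.* Let $\|A\|_{(2r)}$ be the Euclidean norm of the $2r$ largest singular values of $A$. For $|U|=m+2s$, the variable $\|P_UE\|_{(2r)}$ is a 1-Lipschitz function of a standard Gaussian matrix, with mean at most $\sqrt{2r}(\sqrt{m+2s}+\sqrt q)$. By (F1) and a union bound, with probability at least $1-p^{-2}$,
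$$\|P_UE\|_{(2r)}^2\le R'\quad\text{for all }|U|\le m+2s,\qquad\text{where }R'\lesssim R.\tag{A.1}$$
If $H=XC$ with $C\in\Theta(m,r)$, this gives $|\langle E,H-M\rangle|\le\sqrt{R'}\|H-M\|_F$. Hence
$$\big|\|Y-H\|_F^2-\|E\|_F^2-\|H-M\|_F^2\big|\le\tfrac12\|H-M\|_F^2+2R'.\tag{A.2}$$
Comparing $\widehat M$ with the candidates $P_{S_i}M$ yields
$$\|\widehat M-M\|_F^2\le3\min_ie(S_i)+8R'.$$
Under exhaustive search the minimum is zero, which proves the last assertion of the theorem.

*Step 2. Bounding $e(S_1)$.* Let $A$ belong to the family $\mathcal A$ of Lemma 1. It has $s$ unit rows and $\|A\|_2^2\le\kappa$. The variable $\|AE\|_F^2$ is a weighted sum of $\chi^2_1$ variables, whose weights are the eigenvalues of $AA^T\otimes\Sigma$. The variable $\langle AM,AE\rangle$ is centered normal with variance at most $\kappa\|AM\|_F^2$.

Take $x=(m+s+2)L$ and note that $|\mathcal A|\le2p^{m+s}$. By (F2) and the normal tail bound, with probability at least $1-8p^{-2}$, every $A\in\mathcal A$ satisfies
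$$\big|\|AY\|_F^2-s\operatorname{tr}\Sigma-\|AM\|_F^2\big|\le\tfrac12\|AM\|_F^2+\delta,\qquad\delta=2\kappa\sqrt{sqx}+6\kappa x.$$
The term $s\operatorname{tr}\Sigma$ is common to all $A$. Lemma 1 therefore applies with $\Delta=4\delta$ and gives $e(S_1)\lesssim s\sqrt{qL}+sL$.

*Step 3. Bounding $e(S_2)$.* Let $V$ be any $q\times r$ matrix with orthonormal columns. By (A.1), $\|P_UEV\|_F^2\le R'$. The last part of Lemma 1, with $Z=YV$ and $H=MV$, gives
$$e(\mathrm{Ex}(YV))\lesssim R+\|M(I-VV^T)\|_F^2.\tag{A.3}$$

Let $\widehat\Pi=V_0V_0^T$ and $D=\|M(I-\widehat\Pi)\|_F$. Let $\Pi$ be a rank-$r$ projection with $M\Pi=M$. By the choice of $V_0$, we have $\langle Y^TY-n\Sigma_0,\widehat\Pi-\Pi\rangle\ge0$. Expanding $Y=M+E$ gives
$$D^2\le2|\langle E,M(I-\widehat\Pi)\rangle|+\langle E^TE-n\Sigma_0,\widehat\Pi-\Pi\rangle .$$
The matrix $\widehat\Pi-\Pi$ has trace zero and nuclear norm at most $2r$. Thus
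$$D^2\le2\sqrt{R'}\,D+2r\big(\|E^TE-n\Sigma\|_2+n\eta_0\big).$$
By (F1), with probability at least $1-2p^{-2}$,
$$\|E^TE-n\Sigma\|_2\lesssim\sqrt{n(q+L)}+q+L.\tag{A.4}$$
If $q\ge L$, we obtain $e(S_2)\lesssim R+r\sqrt{nq}+rn\eta_0$. If $q<L$, Step 2 already gives $e(S_1)\lesssim R$. In either case $\min\{e(S_1),e(S_2)\}\lesssim\mathcal B$. None of the events used depends on $\Sigma_0$.

*Step 4. Strong factors.* For $K$ large, the assumption gives $e(S_i)\le\sigma_r^2(M)/2$ for some $i\in\{1,2\}$. Then $\|Mz\|_2^2\le2\|P_{S_i}Mz\|_2^2$ for $z$ in the row space of $M$, and hence for all $z$.

Let $H=P_{S_i}YV_iV_i^T$, the best rank-$r$ approximation of $P_{S_i}Y$. Comparing it with $P_{S_i}M$ and using (A.1) gives $\|H-P_{S_i}M\|_F\le2\sqrt{R'}$. Consequently
$$\|M(I-V_iV_i^T)\|_F^2\le2\|(P_{S_i}M-H)(I-V_iV_i^T)\|_F^2\le8R'.$$
By (A.3), $e(S_{i+2})\lesssim R$. ∎

### Proof of Theorem 2

Write $\Psi=\Psi_\eta$, and suppose that a polynomial-time estimator attains $n^{-\epsilon}(R+\Psi)$.

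*Step 1. The statistical bound and the remaining cases.* The set $\Theta(s,r)$ contains a linear space of dimension $D=r\max(q,s)$, on which $C\mapsto XC$ is injective. Take $\Sigma=I$ and a Gaussian prior on this space with variance tending to infinity. The posterior covariance of $M$ tends to the identity on the image. By Anderson's inequality, the worst-case probability of loss at most $x$ cannot exceed $\mathbb P(\chi^2_D\le x)$. So no estimator attains a rate $o(D)$, and in particular none attains $n^{-\epsilon}R$. This settles the case $\Psi=O(r(q+s))$.

Otherwise $r(q+s)\ll\Psi$, which implies $r\ll\sqrt q\ll s/r$ and $q\ll n$. There are two cases.

- **Case A:** $\Psi=O(r\sqrt{nq})$. Put $t=\min(s/r,\sqrt n)$.
- **Case B:** $r\sqrt{nq}\ll\Psi$. Put $t=s/r$.

In both cases, for some $c>0$ and all large $n$,
$$n^cr\le\sqrt q\le n^{-c}t,\qquad q\le n^{1-c},\qquad R\le\Psi\lesssim rt\sqrt q.$$
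In Case B we also have $t\ge n^{1/2+c}$ and $\Psi\le2rn\eta$. Fix $0<\gamma<\min(c,\epsilon)/10$.

*Step 2. Unfolding the hypergraph.* Given $N$, set $n=\lceil N^{1/\gamma}\rceil$. Choose fixed integers $a>b\ge1$ with
$$n^{-2\gamma}t^2\lesssim N^a\lesssim n^{-\gamma}t^2,\qquad n^{-2\gamma}q\lesssim N^b\lesssim n^{-\gamma}q.$$
Take a $2a$-uniform hypergraph and $2a$ disjoint vertex classes of size $h=\lfloor N/(2a)\rfloor$. The hyperedges with one vertex in each class form a $d\times d$ binary matrix, where $d=h^a$. The first $a$ classes index its rows and the others index its columns.

Fix one vertex in each of the first $a-b$ column classes. The *first block* consists of the $h^b$ columns containing these vertices, padded to width $q$ by fresh fair bits.

In Case B we also define a *second block*, used only for Theorem 3. It consists of the $d-d/h\le d-n$ columns that avoid the first fixed vertex, padded to width $d-n$. The two blocks share no entries.

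Under the planted law, with probability tending to one, every class contains $\asymp N^{1/2-\gamma}$ clique vertices. Suppose this holds and the fixed vertices lie in the clique. Then the blocks consist of independent fair bits, apart from all-one rectangles $\mathcal I\times\mathcal J$ and $\mathcal I\times\mathcal J'$. Their side lengths $k=|\mathcal I|$, $k'=|\mathcal J|$ and $k''=|\mathcal J'|$ satisfy
$$k\asymp k''\asymp d^{1/2-\gamma},\qquad n^{-3\gamma}t\lesssim k\le t,\qquad n^{-2\gamma}\sqrt q\lesssim k'\le\sqrt q.\tag{A.5}$$

Our test runs the procedure below for every choice of the fixed vertices and of $(k,k',k'')$. There are polynomially many runs, and a run is abandoned if it is undefined or exceeds its polynomial time bound. The test declares a clique if some run finds a submatrix of its first block with both sides at least $\log^2n$ and density at least $3/4$.

Under the null law, Hoeffding's inequality bounds the probability that a given first block has such a submatrix by
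$$\sum_{i,j\ge\log^2n}d^iq^je^{-ij/8}=n^{-\omega(1)}.$$
It remains to show that a run with correct choices succeeds under the planted law. Distributional identities below hold up to total variation $o(1)$.

*Step 3. Passing to Gaussian entries.* We use a rejection kernel (Ma and Wu, 2015; Brennan et al., 2018). Put $\mu=1/\log n$ and $f(g)=\min\{1,\frac12e^{\mu g-\mu^2/2}\}$. For each bit, draw up to $n$ standard normals $g$ and keep the first accepted one. The acceptance probability is $f(g)$ for a one and $1-f(g)$ for a zero.

The truncation in $f$ acts only when $g>(\log2)/\mu$. This event has probability $n^{-\omega(1)}$ under both $N(0,1)$ and $N(\mu,1)$. Up to that error, a one becomes $N(\mu,1)$ and a fair bit becomes $N(0,1)$.

A signal can be reduced by any factor $\lambda\in[0,1]$ through $W\mapsto\lambda W+\sqrt{1-\lambda^2}\,G'$. By (A.5), $\mu^2kk'\ge\theta^2:=n^{-6\gamma}\Psi/r$ for large $n$. The first block thus yields
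$$\theta uv^T+G,\qquad u=\mathbf 1_{\mathcal I}/\sqrt k,\quad v=\mathbf 1_{\mathcal J}/\sqrt{k'}.\tag{A.6}$$
After random permutations of rows and columns, $\mathcal I$ and $\mathcal J$ are uniform and independent.

Generate $r-1$ independent copies of (A.6), each with its own supports. Stack all $r$ matrices, putting the original at a uniform position $\ell$. Append rows of pure noise until there are $p$ rows, which is possible because $rd\le s^2\le p$. The result is $W=B+G$, with blocks $W_l$ and $B_l$. Here $B\in\Theta(s,r)$, $\|B\|_F^2=r\theta^2$, and $\ell$ is independent of $(B,W)$.

The number of column supports containing a given index is binomial with mean $rk'/q\le1$. With probability tending to one, all these numbers are at most $\log n$. The row supports are disjoint, so the inequality $\|A\|_2^2\le\|A\|_1\|A\|_\infty$, applied to the matrix formed by the $r$ vectors $v$, gives $\|B\|_2^2\le\theta^2\log n$.

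*Step 4. Building a regression.* Put $\alpha=(4n)^{-1/2}$. If $\|F\|_2\le1$ and $F$ is independent of $G,G'$, then $FG+(I-FF^T)^{1/2}G'$ is standard Gaussian and independent of $F$.

In Case A, draw a standard Gaussian $X$, with column blocks $X_l$ matching the row blocks of $B$. Since $d=o(n)$, all $\|\alpha X_l\|_2\le1$ with probability tending to one. Set
$$Y=\alpha X_\ell W_\ell+(I-\alpha^2X_\ell X_\ell^T)^{1/2}G'+\alpha\sum_{l\ne\ell}X_lB_l.$$
The matrices $B_l$ with $l\ne\ell$ are known, since we generated them. This is the regression model with $C^*=\alpha B$ and $\Sigma=I$.

In Case B, draw a standard Gaussian $Y$ instead. Since $q=o(n)$, $\|\alpha Y\|_2\le1$ with probability tending to one. Set
$$X=\alpha YW^T+(I-\alpha^2YY^T)^{1/2}G'.\tag{A.7}$$
Given $B$, the rows $(x,y)$ are independent, with $y\sim N(0,I)$ and $x=\alpha By+g$ for an independent standard normal $g$. Gaussian conditioning shows that $Y$ given $X$ follows the regression model with
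$$\Sigma=(I+\alpha^2B^TB)^{-1},\qquad C^*=\alpha B\Sigma\in\Theta(s,r).$$
Moreover $\|\alpha B\|_2^2\le\eta n^{-6\gamma}\log n=o(\eta)$. Hence $(1-\eta)I\preceq\Sigma\preceq I$ and $\|C^*/\alpha-B\|_F^2=o(r\theta^2)$.

In both cases the rows of $X$ are Gaussian with covariance within $o(1)$ of $I$ in spectral norm. Since $sL=o(n)$, (F1) and a union bound give Condition 1 with $\kappa=2$ and $\phi=3n/4$, with probability tending to one.

*Step 5. Recovering the rectangle.* With probability tending to one, the assumed estimator returns $\widehat M$ with
$$\delta:=\|\widehat M-M\|_F^2\le2n^{-\epsilon}\Psi=o(r\theta^2).$$
Let $S=\mathrm{Ex}(\widehat M)$, and let $\widetilde C$ be the matrix supported on $S$ with $X\widetilde C=P_S\widehat M$. The last part of Lemma 1 gives $\|X(\widetilde C-C^*)\|_F^2\lesssim\delta$. Condition 1 then gives $\|\widetilde C/\alpha-B\|_F^2=o(r\theta^2)$.

The index $\ell$ is uniform and independent of $(X,Y,B)$. By Markov's inequality, the squared error in block $\ell$ is $o(\theta^2)$ with probability tending to one. Round the entries of that block to $0$ or $\theta/\sqrt{kk'}$. This recovers the indicator of $\mathcal I\times\mathcal J$ with $o(kk')$ mistakes.

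Select the rows with more than $k'/2$ nonzero entries and the columns with more than $k/2$. A misclassified row accounts for at least $k'/2$ mistakes, and a misclassified column for at least $k/2$. The selected sets therefore differ from $\mathcal I$ and $\mathcal J$ by $o(k)$ and $o(k')$ elements. They define a submatrix of density $1-o(1)$ with both sides at least $\log^2n$. The test succeeds, contradicting Condition 3. ∎

### Proof of Proposition 1

Let the rows of $Q$ be a uniformly random orthonormal basis of $\ker Z$, which has dimension $n$. Put $X'=(GG^T)^{1/2}Q$ for a fresh $n\times d$ matrix $G$. By the polar decomposition, $X'$ is a standard Gaussian matrix conditioned to have row space $\ker Z$.

Reserve $d$ disjoint groups of $n^2$ positions in $\{1,\dots,p\}$. Place column $j$ of $X'$ at a uniform position $\pi(j)$ in group $j$. Fill all other positions with independent standard Gaussian columns. This defines $X^-$.

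*Step 1. The density of $X'$.* Let $X$ be an $n\times d$ standard Gaussian matrix. Put $x=Xu$, $\hat x=x/\|x\|_2$ and $X_1=(I-\hat x\hat x^T)X$. Then
$$X=xu^T+\hat xw^T+X_1,$$
where $w\sim N(0,I-uu^T)$ given $(x,X_1)$. Let $\Pi$ project onto the orthogonal complement of $u$ and the rows of $X_1$. It has rank $d-n$.

The variables $\zeta_1=\|x\|_2^2$ and $\zeta_2=\|\Pi w\|_2^2$ are independent $\chi^2_n$ and $\chi^2_{d-n}$. They are also independent of
$$\mathcal R=(\hat x,\ X_1,\ w-\Pi w,\ \Pi w/\sqrt{\zeta_2}),$$
and $(\zeta_1,\zeta_2,\mathcal R)$ determines $X$. The row space of $X$ is the orthogonal sum of that of $X_1$ and the line through $\sqrt{\zeta_1}u+\Pi w$. So the squared length of the projection of $u$ onto it is
$$\xi(X)=x^T(XX^T)^{-1}x=\zeta_1/(\zeta_1+\zeta_2).$$

Let $\Gamma=I+\beta uu^T$. The space $\ker Z$ is the image of a uniform subspace under $\Gamma^{-1/2}$. It is therefore distributed as the row space of $X\Gamma^{-1/2}$, for which $\zeta_1$ is divided by $1+\beta$.

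This division multiplies the density of $(\zeta_1,\zeta_2)$ by $(1+\beta)^{n/2}e^{-\beta\zeta_1/2}$. Now $\zeta_1=\xi(\zeta_1+\zeta_2)$, and $\zeta_1+\zeta_2\sim\chi^2_d$ is independent of $\xi$. Integrating out the sum shows that the density of $\xi$ is multiplied by
$$(1+\beta)^{n/2}(1+\beta\xi)^{-d/2}.\tag{A.8}$$
Both subspace laws are invariant under orthogonal maps fixing $u$, and these maps act transitively on the subspaces with a given $\xi$. Hence (A.8) is the density of $X'$ relative to the standard Gaussian law. This is a case of the matrix angular Gaussian density of Chikuse (1990).

*Step 2. The columns in $\mathcal I$.* Under (A.8) only the law of $\xi$ changes. The sum $\zeta_1+\zeta_2$ and $\mathcal R$ keep their laws, and all three remain independent.

Define $X''$ from a standard Gaussian $X$ by keeping $\mathcal R$ and replacing $(\zeta_1,\zeta_2)$ by $\tau^2(\zeta_1,(1+\beta)\zeta_2)$. Then $\xi(X'')$ has the law of $\xi(X')$. Given $\xi(X'')$, the new sum is distributed as $\lambda\chi^2_d$, where
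$$\lambda=\tau^2\Big(1+\frac{\beta\zeta_2}{\zeta_1+\zeta_2}\Big),\qquad\mathbb E\lambda=1,\qquad\operatorname{Var}\lambda\le2\beta^2n/d^2.$$
By (F3), the total variation distance between $X'$ and $X''$ is $O(\sqrt d\,\mathbb E|\lambda-1|)=O(\beta)$.

For $X''$ we have $x\sim N(0,\tau^2I)$ and, given $(x,X_1)$,
$$w\sim N(0,I-uu^T+\delta\Pi),\qquad\delta=\tau^2(1+\beta)-1\in[0,\beta n/d].$$
The columns in $\mathcal I$ depend only on $(x,X_1,w_{\mathcal I})$. Apply (F3) in the orthogonal complement of $u$ in $\mathbb R^{\mathcal I}$. Replacing $\delta$ by zero changes the law of these columns by $O(\delta\sqrt k)$. With $\delta$ replaced by zero, the matrix has independent $N(0,I-(1-\tau^2)uu^T)$ rows.

*Step 3. Hiding the other columns.* Fix $j\notin\mathcal I$. Let $z$ be column $j$ of $X'$, and put $T=X'X'^T-zz^T$. Both $T$ and $x=X'u$ are determined by the other columns. With $\xi_0=x^TT^{-1}x$, the Sherman–Morrison formula gives
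$$0\le\xi_0-\xi\le(x^TT^{-1}z)^2.$$
By (A.8), the conditional density of $z$ relative to $N(0,I)$ is proportional to
$$\psi(z)=\Big(\frac{1+\beta\xi_0}{1+\beta\xi}\Big)^{d/2},\qquad\text{and}\qquad1\le\psi(z)\le\exp\{\beta d(x^TT^{-1}z)^2/2\}.$$

The event $\{\|x\|_2^2\le4n,\ T\succeq dI/4\}$ fails with probability exponentially small in $n$ under the Gaussian law, by (F1). The density (A.8) is at most $e^{\beta n/2}$. For small $\beta_0$, the event therefore fails for $X'$ with probability $O(e^{-cn})$.

On this event, when $z\sim N(0,I)$, we have $\psi\le\exp(32\beta ng^2/d)$ for a standard normal $g$. The chi-square divergence of the conditional law of $z$ from $N(0,I)$ is thus
$$\operatorname{Var}\psi/(\mathbb E\psi)^2\le\mathbb E(\psi-1)^2=O(\beta^2n^2/d^2).$$

Place $z$ uniformly among $n^2-1$ standard Gaussian columns. The likelihood ratio of the resulting group is an average of $n^2$ independent copies of the original one, so the divergence is divided by $n^2$. Given all other columns of $X'$ and all other groups, group $j$ is therefore within total variation $O(\beta/d)$ of pure noise on the event above.

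Replace the groups $j\notin\mathcal I$ by pure noise one at a time. The same conditional bound applies at each replacement, so the total cost is $O(\beta+de^{-cn})$. What remains are the columns of $X'$ in $\mathcal I$, at positions $\pi(\mathcal I)$, and independent noise elsewhere. Step 2 completes the proof. ∎

### Proof of Theorem 3

We follow the proof of Theorem 2 with $r=1$. Its statistical bound holds conditionally on $X$, with a prior independent of $X$. Case A already uses a standard Gaussian design independent of $C^*$. Only Case B needs to change. There $t=s$ and $16n\le d\le n^2$ for large $n$.

*Step 1. Producing the negative spike.* Put $\rho=\alpha\theta$, so that $\rho^2\le\eta n^{-6\gamma}$. Choose $\beta$ such that $1-\tau^2=\rho^2$ in Proposition 1. Then $\beta\le2\rho^2$ for large $n$.

Apply the rejection kernel to the second block. By (A.5), its squared signal norm is $\mu^2kk''\ge n^{-5\gamma}d$ for large $n$. Following Brennan and Bresler (2019), reduce this to $\beta$ times an independent $\chi^2_{d-n}$ variable, which is possible with probability tending to one. Transpose, and multiply on the left by a uniformly random orthogonal matrix. The result $Z$ has $d-n$ independent $N(0,I+\beta uu^T)$ rows. Given $u$ and $v$, it is independent of (A.6).

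The assumption on $s$ gives $\Psi\le\min(s\sqrt q,n)\le s^{3/2}$. Since $k\le s$ and $d\gtrsim n^{-2\gamma}s^2$,
$$\beta n\sqrt k/d\lesssim n^{-4\gamma}\Psi/s^{3/2}=o(1).$$
Proposition 1 thus supplies $X^-$ with independent $N(0,I-\rho^2\bar u\bar u^T)$ rows.

*Step 2. Cancelling the two spikes.* Place the rows of (A.6) at the positions given by $\pi$, and fill the other rows with fresh noise. This gives $W=\theta\bar uv^T+G$. Its conditional law depends on $\pi$ only through $\bar u$, so $W$ is independent of $X^-$ given $(\bar u,v)$.

Construct $(X^+,Y)$ from $W$ by (A.7), and set $X=(X^++X^-)/\sqrt2$. Given $(\bar u,v)$, the rows $(x,y)$ are independent and jointly Gaussian, with
$$\operatorname{Cov}(x)=I_p,\qquad\operatorname{Cov}(y)=I_q,\qquad\operatorname{Cov}(x,y)=\rho\bar uv^T/\sqrt2.$$
This is the regression model with a standard Gaussian design and
$$C^*=\rho\bar uv^T/\sqrt2,\qquad\Sigma=I-\rho^2vv^T/2\succeq(1-\eta)I.$$

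As in Step 5 of the proof of Theorem 2, the assumed estimator yields $\widetilde C$ with
$$\|\sqrt2\,\widetilde C/\alpha-\theta\bar uv^T\|_F^2=o(\theta^2)$$
with probability tending to one. This event does not involve the values of $\pi$ outside $\mathcal I$, so the approximation in Proposition 1 applies to it. On this event, we read off the rows at the positions given by $\pi$ and round as before. This recovers the dense rectangle and contradicts Condition 3. ∎

### Proof of Corollary 1

The unrestricted rates follow from the last assertion of Theorem 1 and Step 1 of the proof of Theorem 2.

The polynomial-time lower bounds follow from Theorems 2 and 3, with $\eta=0$ for the first two rows and $\eta=1/2$ for the third. For the third row we use $R+\Psi_{1/2}\asymp R+\min(s\sqrt q,rn)$, which holds because $\sqrt{nq}\le n+q$. The upper bounds in the first and third rows are Theorem 1 with $\Sigma_0=\Sigma$ and $\Sigma_0=0$.

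It remains to treat diagonal $\Sigma$. If $q>n$, the third row already has order $R$, so assume $q\le n$. For each response $Y_j$, let $T_j=\mathrm{Ex}(Y_j)$. Let $\Sigma_0$ be diagonal with entries $\|P_{T_j}^\perp Y_j\|_2^2/n$.

Apply Steps 1 and 2 of the proof of Theorem 1 to each response separately. With probability $1-O(q/p^2)$, we have $\|P_{T_j}Y_j-M_j\|_2^2\lesssim sL$ for all $j$. Then (A.2) gives $|n(\Sigma_0)_{jj}-\|E_j\|_2^2|\lesssim sL$. Since $\Sigma$ is diagonal,
$$n\|\Sigma_0-\Sigma\|_2\lesssim sL+\|E^TE-n\Sigma\|_2.$$
Theorem 1 holds simultaneously for all pilots, so it applies to this data-dependent one. Together with (A.4), it gives loss $O\{L(R+\Psi_0)\}$. ∎

### A lemma and its proof

Let $S,T$ be disjoint, with $|S|=m$ and $|T|=s$. Let $F_{S,T}$ have rows $a_{j|S}^T$, and let $F'_{S,T}$ have rows $a_{j|(S\cup T)\setminus\{j\}}^T$, for $j\in T$. Let $\mathcal A$ be the family of all these matrices.

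**Lemma 1.** *Under Condition 1, every $A\in\mathcal A$ has $\|A\|_2^2\le\kappa$. Let $H=XC$, where $C$ has at most $s$ nonzero rows. Suppose that, for some $\Delta\ge0$ and all $A,A'\in\mathcal A$,*
$$\|AZ\|_F\le\|A'Z\|_F\quad\Longrightarrow\quad\|AH\|_F^2\le3\|A'H\|_F^2+\Delta.\tag{A.9}$$
*Then $S=\mathrm{Ex}(Z)$ satisfies $\|P_S^\perp H\|_F^2\le24\kappa^3\Delta$. In particular, if $\|P_U(Z-H)\|_F^2\le\delta$ for all $|U|=m+s$, then (A.9) holds with $\Delta=8\kappa\delta$.*

*Proof.* Here $e(S)=\|P_S^\perp H\|_F^2$, and $S^*$ is the row support of $C$.

Let $U=S\cup T$. The rows of either $F_{S,T}$ or $F'_{S,T}$ form a basis of the range of $P_U-P_S$. Up to rescaling to unit diagonal, their Gram matrices are a Schur complement of $X_U^TX_U$ and a principal submatrix of $(X_U^TX_U)^{-1}$, respectively. Both have condition number at most $\kappa$ before rescaling, and hence eigenvalues in $[1/\kappa,\kappa]$ afterwards. So each such matrix $A$ has $\|A\|_2^2\le\kappa$, and
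$$\kappa^{-1}\|AH\|_F^2\le e(S)-e(U)\le\kappa\|AH\|_F^2.\tag{A.10}$$
The last assertion of the lemma follows from $\|A(Z-H)\|_F^2\le\kappa\delta$ and the triangle inequality.

*Adding indices.* Let $T$ be the set added to $S$, and let $U=S\cup T$. Compare $T$ with a set $T^*\supseteq S^*\setminus S$ of size $s$ disjoint from $S$. Since $e(S\cup T^*)=0$, (A.9) and (A.10) give
$$e(S)\le\kappa\|F_{S,T^*}H\|_F^2\le3\kappa^2\{e(S)-e(U)\}+\kappa\Delta.$$

*Deleting indices.* Write $P_UH=X\widetilde C$ with $\widetilde C$ supported on $U$. For $j\in U$, the vector $a=a_{j|U\setminus\{j\}}$ satisfies $a^TH=(a^Tx_j)\widetilde C_j$, where $\widetilde C_j$ is row $j$. Condition 1 gives
$$\sum_{j\in U\setminus S^*}\|H^Ta_{j|U\setminus\{j\}}\|_2^2\le\kappa\phi\|\widetilde C-C\|_F^2\le\kappa e(U).$$
The sum has at least $m$ terms, so some $s$ of them add up to at most $\kappa(s/m)e(U)$. Compare these indices with the deleted ones using (A.9) and (A.10). The new support $S^+$ satisfies
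$$e(S^+)-e(U)\le3\kappa^2(s/m)e(U)+\kappa\Delta\le\frac{e(S)}{6\kappa^2}+\kappa\Delta.$$
Combining the two steps,
$$e(S^+)\le\Big(1-\frac1{6\kappa^2}\Big)e(S)+2\kappa\Delta.$$
Thus $e$ shrinks by a factor of at most $1-1/(12\kappa^2)$ in each iteration while it exceeds $24\kappa^3\Delta$. Once it is at or below that level, it stays there.

*Counting iterations.* We adapt an argument of Needell and Tropp (2009). If $e(S)>0$, let $C_j$ be the longest row of $C$ outside $S$. Condition 1 gives
$$\phi\|C_j\|_2^2\le e(S)\le\kappa s\phi\|C_j\|_2^2.$$
So the positive values of $e$ lie in at most $s$ intervals, each with endpoint ratio $\kappa s$. At most $s\{1+12\kappa^2\log(\kappa s)\}\le m\log m$ iterates can therefore exceed $24\kappa^3\Delta$. ∎
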